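\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\Miss}{\mathrm{Miss}}
\newcommand{\poly}{\mathrm{poly}}

\title{Large-Scale Multiclass Linear Classification\\ Is Equivalent to Nearest Neighbor Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

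\begin{abstract}
We study how the time needed to train a linear classifier grows with the number of classes~$k$. Stochastic gradient descent uses about $k$ examples and about $k^2$ operations, up to factors polynomial in the other parameters. We prove that either all of the following tasks admit truly subquadratic algorithms, or none does:
(i) finding approximate nearest neighbors for most points of a batch;
(ii) minimizing the $\ell_1$-regularized multiclass hinge or logistic risk on arbitrary data;
(iii) finding, for noiseless data separable with a margin, \emph{any} linear classifier with accuracy $k^{-o(1)}$.
Consequently, under the Hitting Set Conjecture, no choice of loss or sampling scheme yields a linear classifier with even $1\%$ accuracy in time $k^{2-\delta}\poly(d/\gamma)$, where $d$ is the dimension and $\gamma$ the margin. We also give an algorithm for the Euclidean-constrained problem whose running time does not depend on $k$ and has the conditionally optimal exponent.
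\end{abstract}

\section{Introduction}
\label{sec:intro}
We consider linear classification with many classes. Examples $(x,y)$ are drawn from a distribution $P$, where $x\in\R^d$, $\|x\|_2\le1$, and $y\in[k]:=\{1,\dots,k\}$, $k\ge2$. A training set corresponds to an empirical distribution. The parameters form a matrix $U\in\R^{d\times k}$ with one column $U_l$ per class, and we write $\|U\|:=\max_l\|U_l\|_2$. The usual way to fit $U$ is to solve
\begin{equation}
\label{eq:risk}
\min_{\|U\|\le r}\ F(U):=\E\,\ell(U^\top x,y)+\lambda\|U\|_1,
\end{equation}
where $r\ge1$, $\lambda\ge0$, the norm $\|\cdot\|_1$ is entrywise, and $\ell$ is one of the following:
\begin{itemize}
\item the \emph{logistic (softmax) loss} $\ell(z,y)=\log\sum_l e^{z_l}-z_y$;
\item the \emph{hinge loss} $\ell(z,y)=\max_l\{\ind[l\ne y]+z_l\}-z_y$.
\end{itemize}
Stochastic gradient descent (SGD) solves~\eqref{eq:risk} to accuracy $\veps$ in $O(kr^2/\veps^2)$ steps, each costing $O(dk)$ arithmetic operations (a.o.'s). The sample and the model thus have size linear in $k$, while the running time is quadratic.

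Much effort has gone into making the steps cheaper. Our starting point is the primal-dual method of \citet{bob} for the $\ell_1$-regularized hinge loss, which spends $O(d+m+k)$ a.o.'s per step on a training set of size $m$. Its authors ask about other losses, motivated by language problems with millions of classes. However, their bound on the number of steps scales with the squared $\ell_1$-norm of the solution. This is at least of order $k^2$ when every class needs a weight vector of constant norm. The underlying question therefore concerns the total time:
\begin{quote}
\emph{Is there any loss, geometry or sampling scheme with which a useful linear classifier can be trained in time $k^{2-\delta}$, times a polynomial in the remaining parameters?}
\end{quote}

It is not enough to show that scores or gradients are expensive to compute, since a training algorithm need not compute them. A negative answer must meet two requirements.
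\begin{itemize}
\item[(a)] It must concern the classifier itself, since the algorithm may optimize any surrogate objective.
\item[(b)] It must hold at low accuracy. Typical fine-grained reductions hide their answer in one pair of points, which a learner is free to ignore.
\end{itemize}

\paragraph{Contributions and Outline.}
We show that the question is equivalent to the corresponding question for batch nearest neighbor search (Theorem~\ref{th:main} in Sec.~\ref{sec:main}). The equivalence is unconditional. Under the Hitting Set Conjecture the answer is negative, so SGD has the optimal exponent in $k$ among all algorithms that output a linear classifier.
\begin{itemize}
\item In Sec.~\ref{sec:reduction}, our main technical contribution, we reduce search to \emph{weak} learning. We construct data that a linear classifier fits perfectly, with a margin, such that any linear classifier that is right on a $k^{-\eta}$ fraction of the data reveals nearest neighbors in its weights.
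\item In Sec.~\ref{sec:algorithms} we prove the converse: subquadratic search gives a subquadratic algorithm for~\eqref{eq:risk} on arbitrary data. We also minimize both losses over the Frobenius ball of radius $R$ in $\widetilde O(T(d+T))$ a.o.'s, where $T\asymp R^2/\veps^2$, and show that the exponent of $T$ is conditionally optimal.
\end{itemize}

\paragraph{Related Work.}
Sublinear primal-dual methods were developed by \citet{gk,chw,cjst}. The lower bounds of \citet{chw} count the input entries that are read, so they cannot exceed the input size. For the softmax loss, cheaper steps have been obtained by sampling classes or reformulating the objective \citep{titsias,br,fi}, and by nearest neighbor search \citep{vsmy,mle}. \citet{br} show that sampled softmax is unbiased only when it samples from the softmax itself; this limits one estimator, but not training.

\citet{bis} prove quadratic lower bounds for kernel methods and neural networks at high accuracy, and note that SGD escapes them. \citet{as} prove such a bound for evaluating attention. The hardness results for linear classification of \citet{gr,dmrt,mop} rely on noisy labels. We know of no earlier near-quadratic lower bound for learning linear classifiers from separable data to constant accuracy.

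The hardness of reporting neighbors for most points under the Hitting Set Conjecture is due to \citet{rohatgi}; see also \citet{chamfer}. We borrow from the former the ideas of pruning high degrees and of iterating on the unresolved points. Forcing the direction of a halfspace by nearby points with different labels is familiar from NP-hardness proofs for agnostic learning \citep{gr,dosw}. Our converse uses the lazy Gumbel sampling of \citet{mle} inside a stochastic Frank--Wolfe method \citep{hl}.

\section{Equivalence of Training and Search}
\label{sec:main}

\paragraph{The Problems.}
An \emph{affine classifier} $g$ maps $x$ to the smallest $l$ maximizing $\ip{U_l}{x}+\beta_l$. Its accuracy is $\acc(g):=\Prob[g(x)=y]$. We call $P$ \emph{$\gamma$-separable}, $\gamma\in(0,1]$, if some $U^*$ with $\|U^*\|\le1$ satisfies, almost surely,
\[
\ip{U^*_y-U^*_l}{x}\ge\gamma\quad\text{for all }l\ne y.
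\]
A \emph{learner} receives $k,d,\gamma$ and sample access to a $\gamma$-separable distribution. It outputs the parameters $(U,\beta)$ of an affine classifier, with no restriction on their norm.

In the problem \textsc{Search} one is given $\veps\in(0,1]$ and lists $A,B$ of at most $n$ vectors in the unit ball of $\R^D$. One must output a map $\pi:A\to B$ such that
\[
\E\sum_{a\in A}\Big(\max_{b\in B}\ip ab-\ip a{\pi(a)}\Big)\le\veps n.
\]
We call the summand the \emph{deficit} of $a$. For unit vectors this is Euclidean nearest neighbor search with a small average additive error.

All algorithms may be randomized. We count a.o.'s, and charge $d$ of them for drawing an example. In each item below, $\delta>0$ and $C<\infty$ denote some constants, which may differ between items.

\begin{theorem}
\label{th:main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] \textsc{Search} can be solved in time $O(n^{2-\delta}(D/\veps)^C)$.
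\item[(b)] For the hinge loss, every $P$ and every $\veps\in(0,1]$, problem~\eqref{eq:risk} can be solved to expected accuracy $\veps$ in time $O(k^{2-\delta}(dr/\veps)^C)$.
\item[(c)] The same holds for the logistic loss.
\item[(d)] Some learner running in time $O(k^{2-\delta}(d/\gamma)^C)$ guarantees $\E\,\acc(g)\ge0.99$.
\item[(e)] Some learner running in time $O(k^{2-\delta}(d/\gamma)^C)$ guarantees $\E\,\acc(g)\ge k^{-o(1)}$, uniformly in $d$ and $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Logarithmic factors can be absorbed by decreasing $\delta$. Theorem~\ref{th:converse} shows that (a) implies (b) and (c). To derive (d) from either, take $\lambda=0$, $r=\log(200k)/\gamma$ and $\veps=10^{-3}$. Both risks are at most $1/200$ at $rU^*$, and a mistake costs at least $\log2$. The expected error rate is thus at most $0.006/\log2<0.01$. Clearly (d) implies (e), and (e) implies (a) by Theorem~\ref{th:reduction}.
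\end{proof}

\paragraph{Lower Bounds.}
We use the Hitting Set Conjecture of \citet{aww} in the following weak form.

\begin{ass}
\label{ass:hs}
For no $\delta>0$ and $C<\infty$ can a bounded-error algorithm, given lists $A,B$ of $n$ vectors in $\{0,1\}^D$, decide in time $O(n^{2-\delta}D^C)$ whether every $a\in A$ is orthogonal to some $b\in B$.
\end{ass}

\begin{corollary}
\label{cor:lower}
Under Assumption~\ref{ass:hs}, all statements of Theorem~\ref{th:main} are false. Moreover, for every $\delta>0$ and $C<\infty$ there is $\eta>0$ such that none of the following can be guaranteed for all large $k$ on $\gamma$-separable data:
\begin{enumerate}
\item[(i)] expected accuracy at least $k^{-\eta}$, in time $O(k^{2-\delta}(d/\gamma)^C)$;
\item[(ii)] expected logistic risk at most $\eta\log k$, in the same time;
\item[(iii)] expected \emph{training} accuracy at least $k^{-\eta}$ on a given sample of size $m$, in time $O((m+k)^{2-\delta}(d/\gamma)^C)$.
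\end{enumerate}
In all three cases the output may be any affine classifier.
\end{corollary}

See Appendix~\ref{app:lower} for the proof. In the terms of language modeling, (ii) says that perplexity $k^\eta$ is hard to reach even when perplexity arbitrarily close to $1$ is attainable.

\begin{rem}
For any fixed $\zeta>0$, part (i) remains true, with a smaller $\eta$, if one only considers instances with $d/\gamma\le k^\zeta$. Indeed, on the other instances the time $k^2\poly(d\log k/\gamma)$ of SGD is $O(k(d/\gamma)^{C'})$ for some $C'=C'(\zeta)$. Thus near-quadratic time is needed even though the model and a sufficient sample have size $k^{1+O(\zeta)}$. Cheap iterations must be paid for by their number or by preprocessing.
\end{rem}

\begin{rem}
As usual, we ignore rounding in the algorithms of Sec.~\ref{sec:algorithms}. The reduction of Sec.~\ref{sec:reduction} uses only discrete randomness and exact operations on $O(\log n)$-bit rationals, provided that its input and the learner's output are of this form. Corollary~\ref{cor:lower} therefore holds on the word RAM, where the conjecture is usually stated.
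\end{rem}

\section{Reducing Search to Weak Learning}
\label{sec:reduction}

Fix $\delta\in(0,1]$ and $C\ge1$, and put
\[
\alpha:=\frac{\delta}{200C},\qquad N:=\lceil n^\alpha\rceil.
\]
Throughout this section and its proofs, $n$ exceeds a sufficiently large constant depending on $\alpha$. Smaller instances are solved by exhaustive search.

\paragraph{Preliminary Reductions.}
A \emph{gap instance} consists of lists $A,B$ of at most $n$ vectors in $\R^D$, with
\[
D\le N/2,\qquad \|a\|_1\le N/2,\qquad\|b\|_\infty\le1\qquad(a\in A,\ b\in B).
\]
We call $a$ and $b$ \emph{neighbors} if $\ip ab>-1$, and \emph{strong neighbors} if $\ip ab\ge1$. An algorithm reports neighbors for some elements of $A$. It \emph{loses} $a$ if $a$ has a strong neighbor but no neighbor of $a$ is reported. The next two lemmas are proved in Appendix~\ref{app:aux}.

\begin{lemma}
\label{lem:gap}
If $N\ge36D/\veps^2$, then \textsc{Search} reduces to solving at most $9/\veps$ gap instances of dimension $D+1$, each with at most $n/N$ lost elements in expectation.
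\end{lemma}

\begin{lemma}
\label{lem:prune}
In time $O(n^2D\log n/N)$ one can report neighbors for some elements of $A$ and delete these elements so that, with probability at least $1-2/n^2$,
\begin{equation}
\label{eq:degrees}
\text{each $a\in A$ has at most $N$ neighbors, and each $b\in B$ has at most $N^2$.}
\end{equation}
\end{lemma}

Property~\eqref{eq:degrees} survives further deletions from $A$. We assume it in Secs.~\ref{sec:distribution} and~\ref{sec:structure}.

\subsection{Choice of the Distribution}
\label{sec:distribution}

We use the following parameters, whose exponents are not optimized:
\[
K=N^7,\quad L=N^{12},\quad q=N^{16},\quad\nu=N^{-3},\quad\kappa=N^{-31},\quad\sigma=N^{-37}.
\]
Split $B$ into $q$ \emph{buckets} of size at most $\lceil n/q\rceil$, and let $h(b)\in[q]$ be the bucket of $b$. Give the elements of $A$ distinct names $\iota_a\in\{\pm1\}^t$, where $t=\lceil\log_2n\rceil$. Put $v_a:=(\iota_a,a)\in\R^{t+D}$, so that $\|v_a\|_1\le N$. A \emph{noise vector} has independent entries, uniform on the multiples of $\sigma$ in $[-\nu,\nu]$.

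\paragraph{Classes and Blocks.}
The classes are the pairs $(j,a)\in[L]\times A$, so $k=L|A|$. We call $j$ the \emph{type} of the class. A feature vector consists of $L$ blocks $x^1,\dots,x^L$. Each block has an \emph{offset} in $\R$, a \emph{body} in $\R^{t+D}$ and a \emph{tag} in $\R^q$. Let $o_j$ be the basis vector of the offset of block $j$. We use two kinds of random blocks.
\begin{itemize}
\item A \emph{tie block for $a$} is $(-\ip{v_a}{u},\,u,\,0)$, where $u=(\iota_a,0)+\xi$ and $\xi$ is a noise vector.
\item A \emph{probe block} is $(0,\,(0,b),\,e_{h(b)})+\xi$, where $b$ is uniform in $B$ and $\xi$ is a noise vector on all coordinates of the block.
\end{itemize}

\paragraph{Examples.}
Draw distinct types $j_1,\dots,j_{2N}$ uniformly at random, and draw $a_1,\dots,a_{2N}$ independently and uniformly from $A$. Put $l_i:=(j_i,a_i)$. Given these choices, generate the blocks of $x$ independently: block $j_i$ is a tie block for $a_i$, and all remaining blocks are probe blocks. Let $P_A$ be the law of the example
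\begin{equation}
\label{eq:example}
(x+\sigma o_{j_1},\ l_1).
\end{equation}
It can be sampled in $O(d)$ a.o.'s, without knowing any neighbors. Since $d\le2N^{28}$ and all coordinates are at most $2N$ in absolute value, both $x$ and $x+\sigma o_{j_1}$ have $\ell_1$-norm at most $N^{30}$.

\begin{proposition}
\label{prop:separable}
After the features are divided by $N^{30}$, the distribution $P_A$ is $\gamma$-separable with $\gamma=N^{-70}$. In particular, $d/\gamma\le N^{99}$.
\end{proposition}

\begin{proof}
Let $\chi_a\in\{0,1\}^q$ indicate the buckets that contain a neighbor of $a$. Give class $(j,a)$ the weight vector that equals $(1,v_a,-N\chi_a)$ on block $j$ and vanishes elsewhere. By~\eqref{eq:degrees}, its $\ell_1$-norm is at most $2N^2$. Its score at $x$ depends on the kind of block $j$.
\begin{itemize}
\item On a tie block for $a$, the score is $0$.
\item On a tie block for $a'\ne a$, it is $\ip{v_a-v_{a'}}{u}\le-2+2N\nu\le-1$.
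\item On a probe block, it is at most $\ip ab-N\chi_a(h(b))+2N^2\nu\le-1/2$, whether or not $b$ is a neighbor of $a$.
\end{itemize}
Adding $\sigma o_{j_1}$ raises the scores of type $j_1$ by $\sigma$. Then $l_1$ has score $\sigma$ and all other classes have score at most $0$. It remains to divide the weights by $N^3$.
\end{proof}

Rescaling the features does not change the set of affine classifiers, so we describe all classifiers in the unscaled coordinates.

\begin{rem}
In $P_A$ the classes are equally likely, and each is separated from the union of the others by a single hyperplane. Our lower bounds thus also cover one-versus-all training on balanced data.
\end{rem}

\subsection{Structure of Weak Classifiers}
\label{sec:structure}

The classifier just constructed stores the buckets of the neighbors in its tags. We show that any classifier of non-negligible accuracy must do something similar. The label in~\eqref{eq:example} is one of $2N$ symmetric candidates, singled out by a tiny shift. To beat guessing, a classifier must bring many pairs of candidates to a near-exact tie, which forces one class $(j,a)$ of the pair to carry the vector $v_a$. That class then reacts to a probe block holding a strong neighbor of $a$ and overtakes the true label, unless its tag suppresses the reaction. It cannot suppress all buckets at once, because it would then react to the noise.

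Fix an affine classifier $g$ with parameters $(U,\beta)$. Let $l=(j,a)$ and $l'=(j',a')$ have different types, and suppose that $s:=\ip{U_l-U_{l'}}{o_j}>0$. Put
\[
w:=(U_l-U_{l'})/s,\qquad\omega:=(\beta_l-\beta_{l'})/s,\qquad c:=\ip w{o_{j'}}.
\]
Let $\tau,\tau'$ be the tags of $w$ in blocks $j,j'$, and define $\bar w$ by
\[
\bar w^j=(1,v_a,\tau),\qquad\bar w^{j'}=(c,cv_{a'},\tau'),\qquad\bar w^i=0\quad(i\ne j,j').
\]
We say that $l$ \emph{dominates} $l'$ if $j\ne j'$, $s>0$, and
\begin{equation}
\label{eq:dominates}
|c|\le1,\qquad\|w-\bar w\|_\infty\le\kappa,\qquad|\omega|\le1/8.
\end{equation}
In this case the \emph{shortlist} of $(l,l')$ consists of the $K$ buckets $h$ with the largest $|\tau_h|$, with ties broken by index. Domination can be tested, and the shortlist computed, in $O(d)$ a.o.'s.

A class $l=(j,a)$ that dominates $l'$ is \emph{missed} if $a$ has strong neighbors, but none of them lies in a shortlisted bucket. Let $\Dom(l')$ be the number of classes dominating $l'$, and $\Miss(l')$ the number of missed ones. Let $\acc(l')$ be the accuracy of $g$ conditional on the label being $l'$.

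\begin{proposition}
\label{prop:dom}
If $\acc(g)\ge1/N$, then a uniformly random class $l'$ satisfies
\[
\E[\acc(l')\,\Dom(l')]\ge\frac{k}{512N^6}.
\]
\end{proposition}

\begin{proposition}
\label{prop:miss}
For every affine classifier and every class $l'$, one has $\acc(l')\,\Miss(l')\le13N^2n$.
\end{proposition}

The proofs are in Appendices~\ref{app:dom} and~\ref{app:miss}. The first bound grows with the number of types $L$, whereas the second does not.

\subsection{Decoding the Neighbors}

Algorithm~\ref{alg:decode} combines the two propositions. It uses as a reference the label of a correctly classified example, which produces the weight $\acc(l')$ appearing in both.

\begin{algorithm}[ht]
\caption{Solving a Gap Instance with a Weak Learner}
\label{alg:decode}
\begin{algorithmic}[1]
\STATE Prune $A$ as in Lemma~\ref{lem:prune}
\FOR{$N^8$ rounds, stopping if $A$ is empty}
\STATE Run the learner on $P_A$, cut off at its time bound, to obtain $g$
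\STATE Draw a fresh example $(x',l')\sim P_A$ and an independent uniform $j\in[L]$
\IF{$g(x')=l'$}
\FORALL{$a\in A$ such that $(j,a)$ dominates $l'$}
\STATE Scan the shortlisted buckets, and report a neighbor of $a$ if one is found
\STATE Delete $a$ from $A$, whether or not a neighbor was found
\ENDFOR
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:reduction}
Suppose that a learner runs in time $O(k^{2-\delta}(d/\gamma)^C)$ and guarantees $\E\,\acc(g)\ge k^{-\alpha/3}$ for all large $k$. Then \textsc{Search} can be solved in time $O(n^{2-\alpha}(D/\veps)^2\log n)$.
\end{theorem}

\begin{proof}
If $N<36D/\veps^2$, exhaustive search meets the bound. Otherwise we apply Algorithm~\ref{alg:decode} to each instance of Lemma~\ref{lem:gap}.

$\boldsymbol{1^o}.$ Suppose that pruning achieves~\eqref{eq:degrees}, and condition on the state at the start of a round. Since $N^{12}\le k\le n^2$, Proposition~\ref{prop:separable} gives $\E\,\acc(g)\ge n^{-2\alpha/3}\ge2/N$. Hence $\acc(g)\ge1/N$ with probability at least $1/N$. Given $g$, the expected number of deletions is $\E[\acc(l')\Dom(l')]/L$. By Proposition~\ref{prop:dom}, the round deletes at least $|A|/(512N^7)$ elements in expectation. So at most $ne^{-N/512}$ elements are expected to remain at the end.

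$\boldsymbol{2^o}.$ If a deleted element $a$ is lost, then $(j,a)$ was missed. By Proposition~\ref{prop:miss}, this happens to at most $13N^2n/L$ elements per round in expectation. Including the failure of pruning, the expected number of lost elements is at most
\[
ne^{-N/512}+13n/N^2+2/n\le n/N.
\]

$\boldsymbol{3^o}.$ The calls to the learner cost
\[
O\big(N^8(N^{12}n)^{2-\delta}N^{99C}\big)=O(N^{131C}n^{2-\delta})=O(n^{2-\delta/3}).
\]
The predictions, domination tests and shortlists cost $O(N^8Lnd)=O(nN^{49})=O(n^{5/4})$. The scans cost $O(N^8nK\lceil n/q\rceil D)=O(n^2D/N)$. Adding the cost of pruning and multiplying by $9/\veps$ gives the claim.
\end{proof}

\section{Matching Training Algorithms}
\label{sec:algorithms}

\subsection{Training via Search}

Both losses are handled through the family
\[
\ell_{\mu,c}(z,y):=\mu\log\sum_l\exp\Big(\frac{z_l+c\ind[l\ne y]}{\mu}\Big)-z_y,\qquad\mu\in(0,1],\ c\in\{0,1\}.
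\]
The logistic loss is $\ell_{1,0}$, and $\ell_{\mu,1}$ exceeds the hinge loss by an amount in $[0,\mu\log k]$. The gradient of $\ell_{\mu,c}(U^\top x,y)$ in $U$ is $x(p-e_y)^\top$, where $p=p(x,y)$ is the probability vector with
\[
p_l\propto\exp\big((\ip{U_l}x+c\ind[l\ne y])/\mu\big).
\]
It therefore suffices to sample from $p$. An algorithm for \textsc{Search} may fail on any small set of queries, but it still allows us to sample correctly for most examples in a batch.

\begin{proposition}
\label{prop:sampling}
Suppose that \textsc{Search} can be solved in time $O(n^{2-\delta}(D/\veps)^C)$, with $\delta\le1/2$ and $C\ge1$. Let $\|U\|\le r$, and let $H\ge10$ be an integer. Given $k$ examples $(x_i,y_i)$, one can compute classes $\hat l_i$, coupled with independent $l_i\sim p(x_i,y_i)$, such that $\E\,\#\{i:\hat l_i\ne l_i\}\le4k/H$, in time
\[
\widetilde O\big(H^{7C}(dr/\mu)^Ck^{2-\delta}+dk^2/H\big).
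\]
\end{proposition}

Since the saving arises only for large batches, we need a method whose number of steps is nearly independent of $k$. The Frank--Wolfe method in the norm $\|\cdot\|$ has this property.

\begin{theorem}
\label{th:converse}
Under the premise of Proposition~\ref{prop:sampling} on \textsc{Search}, problem~\eqref{eq:risk} with either loss can be solved to expected accuracy $\veps\in(0,1]$ in time $O\big(k^{2-\delta/(8C)}\poly(dr\log k/\veps)\big)$.
\end{theorem}

Both proofs are in Appendix~\ref{app:converse}.

\subsection{Algorithm for the Euclidean Geometry}

The sublinear scheme of \citet{bob} is tied to the hinge loss and the entrywise $\ell_1$-norm. In the Euclidean geometry, the $\ell_2$-sampling of \citet{chw} gives a simple method for both losses. The score of class $l$ can be estimated to accuracy $\veps$ from about $\|U_l\|_2^2/\veps^2$ coordinates, and these costs sum to $\|U\|_{\mathrm F}^2/\veps^2$.

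\begin{theorem}
\label{th:frobenius}
Let $0<\veps\le R$ and $T=\lceil16R^2/\veps^2\rceil$. For either loss, the risk $\E\,\ell(U^\top x,y)$ can be minimized over $\{\|U\|_{\mathrm F}\le R\}$ to expected accuracy $\veps$ with $T$ examples and $\widetilde O(T(d+T))$ a.o.'s, regardless of $k$. The output is the list of non-zero columns. Under Assumption~\ref{ass:hs}, time $O(T^{2-\delta}d^C)$ is impossible for all $\delta>0$ and $C<\infty$, even for $\veps=10^{-3}$.
\end{theorem}

The term $Td$ is the cost of reading the examples. See Appendix~\ref{app:frobenius} for the proof.

\section{Conclusion and Perspectives}
As far as subquadratic time is concerned, minimizing the hinge or logistic risk, learning a separable problem to $1\%$ accuracy, and batch nearest neighbor search are the same problem. Three questions remain.
\begin{itemize}
\item Our hard instances have margin $k^{-\zeta}$ for an arbitrarily small $\zeta>0$. We do not know whether the lower bound persists for margin $1/\poly(\log k)$.
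\item The lower bound uses the affine form of the output. It says nothing about label trees or other nonlinear predictors.
\item Assumption~\ref{ass:hs} is not known to follow from the Strong Exponential Time Hypothesis, and other fine-grained hypotheses have recently been refuted \citep{avw}. By Theorem~\ref{th:main}, any better evidence for the hardness of \textsc{Search}, or any subquadratic algorithm for it, transfers to training.
\end{itemize}

\appendix

\section{Auxiliary Lemmas}
\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
For each threshold $\theta=-1+i\veps/4$, with integer $0\le i\le8/\veps$, map
\[
a\mapsto(8a/\veps,\ 1-8\theta/\veps),\qquad b\mapsto(b,1).
\]
The image of $a$ has $\ell_1$-norm at most $17D/\veps\le N/2$, and $D+1\le N/2$, so this is a gap instance. A pair are strong neighbors if and only if $\ip ab\ge\theta$, and neighbors if and only if $\ip ab>\theta-\veps/4$.

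Let $\pi(a)$ be the best element reported for $a$ over all thresholds, or an arbitrary element if none was reported. Consider the largest threshold not exceeding $\max_b\ip ab$. If $a$ is not lost at this threshold, its deficit is at most $\veps/2$. In any case its deficit is at most $2$. The expected total deficit is at most $\veps n/2+2(9/\veps)(n/N)\le\veps n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Compare each $a$ with $\lceil3(n/N)\log n\rceil$ random elements of $B$. If a neighbor is found, report it and delete $a$. An element with more than $N$ neighbors survives with probability at most $n^{-3}$.

Next, sample $\lceil3(n/N^2)\log n\rceil$ survivors, and list up to $N$ neighbors of each by scanning $B$. For each listed $b$, scan $A$, report $b$ for all its neighbors, and delete them. If the first stage succeeded, an element $b$ with more than $N^2$ surviving neighbors is listed with probability at least $1-n^{-3}$, and then has no neighbors left. Each stage costs $O(n^2D\log n/N)$, and a union bound completes the proof.
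\end{proof}

\begin{lemma}
\label{lem:noise}
Let $\xi$ be a noise vector.
\begin{enumerate}
\item[(i)] If $|\rho|>\kappa$, then $\rho\xi_1$ lies in a given interval of length $2\sigma$ with probability at most $2N^{-3}$.
\item[(ii)] Let $\tau\in\R^q$, and suppose that at least $K$ indices $i$ satisfy $|\tau_i|\ge|\tau_h|$. Then $\Prob[\ip\tau\xi\ge|\tau_h|]\ge1/11$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The variable $\xi_1$ takes $2N^{34}+1$ equally likely values, and at most $2/\kappa+1=2N^{31}+1$ of them qualify.

(ii) We may assume $\tau\ne0$. We have $\E\xi_1^2\ge\nu^2/3$, so $\E\xi_1^4\le\nu^2\E\xi_1^2\le3(\E\xi_1^2)^2$. Thus $Z:=\ip\tau\xi$ satisfies $\E Z^4\le3(\E Z^2)^2$ and $\E Z^2\ge K\nu^2\tau_h^2/3\ge4\tau_h^2$. The Paley--Zygmund inequality gives
\[
\Prob[Z^2\ge\E Z^2/4]\ge(3/4)^2/3=3/16.
\]
Since $Z$ is symmetric, $\Prob[Z\ge|\tau_h|]\ge3/32>1/11$.
\end{proof}

\section{Deferred Proofs}

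\subsection{Proof of Proposition~\ref{prop:dom}}
\label{app:dom}

$\boldsymbol{1^o}.$ In the experiment defining $P_A$, let $S_i$ be the event $g(x+\sigma o_{j_i})=l_i$. The experiment is symmetric in the indices $i\in[2N]$, so $\Prob[S_i]=\acc(g)$ for all $i$. The inequality $\E Z^2\ge(\E Z)^2$ for $Z=\frac1{2N}\sum_i\ind[S_i]$ yields
\[
\Prob[S_1\cap S_2]\ge\acc(g)\Big(\acc(g)-\frac1{2N}\Big)\ge2\vartheta,\qquad\vartheta:=\frac1{4N^2}.
\]
For classes $l,l'$ of different types, put $\psi(l,l'):=\Prob[S_1\cap S_2\mid l_1=l,\ l_2=l']$. This function is symmetric. Call the pair \emph{good} if $\psi(l,l')\ge\vartheta$. Since $(l_1,l_2)$ is uniform over the ordered pairs of different types, at least a $\vartheta$ fraction of these pairs are good.

$\boldsymbol{2^o}.$ We claim that in a good pair one class dominates the other. Write $l=(j,a)$ and $l'=(j',a')$, condition on $l_1=l$ and $l_2=l'$, and put
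\[
f(x):=\ip{U_l-U_{l'}}x+\beta_l-\beta_{l'},\qquad s:=\ip{U_l-U_{l'}}{o_j},\qquad s':=\ip{U_{l'}-U_l}{o_{j'}}.
\]
On $S_1\cap S_2$ we have $-\sigma s\le f(x)\le\sigma s'$. One of these inequalities is strict, because ties are broken in a fixed order. Hence $s+s'>0$. Exchanging $l$ and $l'$ if necessary, assume that $s\ge s'$. Then $s>0$ and $|s'|\le s$. In the notation of Sec.~\ref{sec:structure}, this gives $|c|\le1$.

Blocks $j,j'$ are tie blocks for $a,a'$, so $\ip{\bar w}x=0$. With $\Delta:=w-\bar w$, we thus have $f(x)/s=\ip\Delta x+\omega$, and goodness implies
\begin{equation}
\label{eq:tie}
\Prob\big[|\ip\Delta x+\omega|\le\sigma\big]\ge\vartheta.
\end{equation}
Suppose that some entry $\rho$ of $\Delta$ has $|\rho|>\kappa$. There are two cases.
\begin{itemize}
\item The entry lies in block $j$ or $j'$. There $\Delta$ vanishes on the offset and the tag, so the entry lies in the body. Its noise variable enters $\ip\Delta x$ with coefficient exactly $\rho$, since the offset has coefficient zero.
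\item The entry lies in another block. Except with probability $(2N-2)/(L-2)\le2N/L$, this is a probe block. Then the noise variable of the entry again has coefficient exactly $\rho$.
\end{itemize}
Condition on all other randomness and apply Lemma~\ref{lem:noise}(i). In both cases the probability in~\eqref{eq:tie} is at most $2N/L+2N^{-3}<\vartheta$, a contradiction. So $\|\Delta\|_\infty\le\kappa$. Any $x$ in the event of~\eqref{eq:tie} now gives $|\omega|\le\sigma+\kappa N^{30}\le1/8$. This proves~\eqref{eq:dominates}.

$\boldsymbol{3^o}.$ Among the classes whose type differs from that of $l'$, let $\varphi(l')$ be the fraction that form a good pair with $l'$ and dominate it. By the previous steps, $\E\varphi(l')\ge\vartheta/2$. Moreover,
\[
\acc(l')=\Prob[S_2\mid l_2=l']\ge\vartheta\varphi(l'),\qquad\Dom(l')\ge(L-1)|A|\varphi(l')\ge k\varphi(l')/2.
\]
Hence $\E[\acc(l')\Dom(l')]\ge\frac{\vartheta k}2\E\varphi(l')^2\ge\vartheta^3k/8=k/(512N^6)$. \qed

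\subsection{Proof of Proposition~\ref{prop:miss}}
\label{app:miss}

$\boldsymbol{1^o}.$ Fix $l'=(j',a')$, and let $M_j\le n$ be the number of missed classes of type $j$. Let $B_j$ be the set of $b\in B$ that are strong neighbors of some $a$ for which $(j,a)$ is missed. By~\eqref{eq:degrees}, $|B_j|\ge M_j/N^2$. For each $b\in B_j$ fix one such $a$, and let $\tau^{j,b}$ be the tag $\tau$ of the pair $((j,a),l')$. Since $(j,a)$ is missed, $h(b)$ is not in the shortlist of this pair.

Condition on the label being $l'$ and on the positions of the tie blocks. For a probe block $j$, with element $b$ and tag noise $\xi$, define the event
\[
E_j:=\big\{b\in B_j\ \text{ and }\ \ip{\tau^{j,b}}\xi\ge|\tau^{j,b}_{h(b)}|\big\}.
\]
It depends only on block $j$, so these events are independent. By Lemma~\ref{lem:noise}(ii),
\[
\Prob[E_j]\ge\frac{M_j}{11N^2n}.
\]

$\boldsymbol{2^o}.$ We show that $g$ errs on $E_j$. Let $x'=x+\sigma o_{j'}$ be the example, let $a$ be the element fixed for $(j,b)$, and use the notation of Sec.~\ref{sec:structure} for the pair $((j,a),l')$. On $E_j$,
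\[
\ip{\bar w^j}{x^j}\ge\ip ab-\nu(1+N)+\tau_{h(b)}+\ip\tau\xi\ge3/4.
\]
Block $j'$ contributes $c\sigma\ge-\sigma$ to $\ip{\bar w}{x'}$, and the other blocks contribute nothing. By~\eqref{eq:dominates},
\[
\ip w{x'}+\omega\ge3/4-\sigma-\kappa N^{30}-1/8>0,
\]
whatever the other blocks contain. Thus $(j,a)$ has a strictly higher score than the label $l'$.

$\boldsymbol{3^o}.$ The types of the $2N$ tie blocks account for at most $2Nn$ missed classes. With $M:=\max\{\Miss(l')-2Nn,0\}$, independence therefore gives $\acc(l')\le\exp(-M/(11N^2n))$. Consequently,
\[
\acc(l')\Miss(l')\le2Nn+Me^{-M/(11N^2n)}\le13N^2n.\qquad\qed
\]

\subsection{Proof of Corollary~\ref{cor:lower}}
\label{app:lower}

We may assume $\delta\le1\le C$.

$\boldsymbol{1^o}.$ We first show, following \citet{rohatgi}, that statement (a) contradicts Assumption~\ref{ass:hs}. Given Boolean lists, run \textsc{Search} on the vectors $-a/D$ and $b/D$, with $\veps=n^{-\delta/(2C)}D^{-2}$. Call $a$ unresolved if it is not orthogonal to $\pi(a)$. If every $a$ has an orthogonal partner, each unresolved element has deficit at least $D^{-2}$. The expected number of unresolved elements is then at most $n^{1-\delta/(2C)}$.

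If more than three times this number are unresolved, answer ``no''. Otherwise check them exhaustively. The error probability is at most $1/3$, and the time is $O(n^{2-\delta/(2C)}D^{3C})$. Hence (a) is false. Theorem~\ref{th:reduction} then gives (i), with $\eta=\delta/(600C)$.

$\boldsymbol{2^o}.$ For (ii), add independent standard Gumbel variables to the biases $\beta_l$. For each $x$, the prediction of the resulting affine classifier is distributed as the softmax of the original scores. Its expected accuracy is therefore $\E e^{-\ell}\ge e^{-\E\ell}\ge k^{-\eta}$. Rounding the Gumbel variables to $O(\log k)$ bits changes this by at most $1/k$. For small enough $\eta$, this contradicts (i).

$\boldsymbol{3^o}.$ For (iii), note that the predictions on $m$ points are determined by the signs of $mk^2$ linear forms in the $(d+1)k$ parameters. The number of sign patterns is $\exp(O(dk\log(mk)))$. By the Vapnik--Chervonenkis inequality, the expected largest difference between training and true accuracy, over all affine classifiers, is $O(\sqrt{dk\log(mk)/m})$. For $m=\lceil d^2k^{1+3\eta}\rceil$ this is $o(k^{-\eta})$, uniformly in $d$.

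An algorithm as in (iii), run on $m$ independent examples, is thus a learner with expected accuracy at least $k^{-2\eta}$ for large $k$. If $\eta\le\delta/12$, its time is $O(k^{2-\delta/2}(d/\gamma)^{C+4})$. For small enough $\eta$, this contradicts (i). \qed

\subsection{Proofs of Proposition~\ref{prop:sampling} and Theorem~\ref{th:converse}}
\label{app:converse}

\begin{proof}[Proof of Proposition~\ref{prop:sampling}]
$\boldsymbol{1^o}.$ Assign the classes independently and uniformly to $6H^2$ parts. For each nonempty part, run \textsc{Search} with $n=k$, the list of the $x_i$ as $A$, the vectors $U_l/r$ of that part as $B$, and accuracy $\mu/(6rH^4)$. Repeat for $H$ independent partitions. Call an answer \emph{bad} if its deficit exceeds $\mu/r$. By Markov's inequality, the $6H^3$ calls produce at most $k/H$ bad answers in expectation.

Fix an example $(x,y)$, and call $l$ \emph{heavy} if $p_l\ge H^{-2}$. For a heavy $l\ne y$, call $l'\ne l$ a \emph{rival} if $\ip{U_{l'}}x\ge\ip{U_l}x-\mu$. The class $l$ and all its rivals other than $y$ have probability at least $1/(eH^2)$. So $l$ has at most $3H^2$ rivals, and a random partition separates it from all of them with probability at least $1/2$. When this happens, the answer for the part of $l$ is either $l$ or bad. The probability that some heavy $l\ne y$ is never separated from its rivals is at most $H^22^{-H}\le1/H$.

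$\boldsymbol{2^o}.$ Let $Z_{il}$ be independent standard exponential variables, and let $l_i$ minimize $Z_{il}/p_l(x_i,y_i)$. Then the $l_i$ are independent with the required laws, and each minimum is itself standard exponential. Put $\mathcal T_i:=\{l:Z_{il}\le1/H\}$. If $l_i$ is neither heavy nor in $\mathcal T_i$, then the minimum exceeds $H$. This has probability $e^{-H}\le1/H$.

Generate $\mathcal T_i$ by geometric jumps through $[k]$, giving up if its size exceeds $k/H+\sqrt k$. By Chebyshev's inequality, we give up with probability at most $1/H$. The \emph{candidates} for example $i$ are $y_i$, the answers for $x_i$ from $\boldsymbol{1^o}$, and the generated elements of $\mathcal T_i$. Draw $Z_{il}$ only for the candidates, from the appropriate conditional laws, and let $\hat l_i$ minimize $Z_{il}/p_l$ among them. This requires only their unnormalized weights, at $O(d)$ a.o.'s each.

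We have $\hat l_i=l_i$ unless one of the four failures above affects example $i$. Hence at most $4k/H$ examples disagree in expectation. The time is
\[
\widetilde O\big(H^{3+4C}(dr/\mu)^Ck^{2-\delta}+dk(H^3+k/H+\sqrt k)\big),
\]
which is within the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
For the hinge loss use $\ell_{\mu,1}$ with $\mu=\veps/(2\log k)$, and for the logistic loss use $\ell_{1,0}$. Let $f$ be the corresponding risk. It suffices to minimize $\Phi:=f+\lambda\|\cdot\|_1$ to accuracy $\veps/2$. The loss is $2$-Lipschitz and $(1/\mu)$-smooth in $\|\cdot\|_\infty$, so $f$ has the same properties in $\|\cdot\|$. The dual norm is $\|G\|_*=\sum_l\|G_l\|_2\le\sqrt k\|G\|_{\mathrm F}$.

$\boldsymbol{1^o}.$ Put $S=\lceil512r^2/\veps^2\rceil$ and $H=\lceil128(r/\veps)k^{\delta/(8C)}\rceil$. At the current point $U$, apply Proposition~\ref{prop:sampling} to $S$ fresh batches of $k$ examples. Let $G$ be the average of $x_i(e_{\hat l_i}-e_{y_i})^\top$. With $l_i$ in place of $\hat l_i$, the terms are independent and unbiased, and have squared Frobenius norm at most $2$. A disagreement changes a term by at most $2$ in $\|\cdot\|_*$. Therefore
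\[
\E\|G-\nabla f(U)\|_*\le\sqrt{2/S}+8/H\le\veps/(8r).
\]

$\boldsymbol{2^o}.$ Let $V$ minimize $\ip GV+\lambda\|V\|_1$ over $\|V\|\le r$. It is obtained in $O(dk)$ a.o.'s by soft-thresholding $-G$ at level $\lambda$ and scaling each non-zero column to length $r$. Update $U^+=U+\theta(V-U)$, with $\theta=\veps\mu/(16r^2)$. If $U^\circ$ is a constrained minimizer of $\Phi$, then
\[
\ip{\nabla f(U)}{V}+\lambda\|V\|_1\le\ip{\nabla f(U)}{U^\circ}+\lambda\|U^\circ\|_1+2r\|G-\nabla f(U)\|_*.
\]
By smoothness and convexity,
\[
\Phi(U^+)-\Phi(U^\circ)\le(1-\theta)\big(\Phi(U)-\Phi(U^\circ)\big)+2r\theta\|G-\nabla f(U)\|_*+2r^2\theta^2/\mu.
\]
Start from $U=0$, where the error is at most $2r$. After $\lceil\theta^{-1}\log(16r/\veps)\rceil$ steps, the expected error is at most $\veps/8+\veps/4+\veps/8=\veps/2$. In total there are $\poly(r\log k/\veps)$ batches, each costing $(k^{2-\delta/8}+k^{2-\delta/(8C)})\poly(dr\log k/\veps)$.
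\end{proof}

\subsection{Proof of Theorem~\ref{th:frobenius}}
\label{app:frobenius}

$\boldsymbol{1^o}.$ We run $T$ steps of projected SGD from $U=0$, with stepsize $R/\sqrt{2T}$. Each gradient estimate will have at most two non-zero columns. We store the at most $2T$ columns touched so far in a search tree, together with their norms and a common scaling factor. An update and a projection then cost $\widetilde O(d)$.

Given an example with $x\ne0$, prepare in $O(d)$ a.o.'s to draw an index $i$ with probability $x_i^2/\|x\|_2^2$. The variable $\|x\|_2^2U_{il}/x_i$ has mean $z_l:=\ip{U_l}x$ and second moment at most $\|U_l\|_2^2$. For each stored column take the median of $O(\log T)$ averages of $O(1+\|U_l\|_2^2/\veps^2)$ copies, and clip it to $[-R,R]$. All other scores are zero, as are all scores when $x=0$. In $\widetilde O(T)$ a.o.'s this gives a vector $\hat z$ with $\|\hat z-z\|_\infty\le\veps/16$, except with probability $\veps/(32R)$. Hence $\E\|\hat z-z\|_\infty\le\veps/8$.

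$\boldsymbol{2^o}.$ For the logistic loss, draw $l$ from the softmax of $\hat z$. For the hinge loss, let $l$ maximize $\ind[l\ne y]+\hat z_l$. The untouched classes other than $y$ all have the same score and are treated as one group, so this costs $\widetilde O(T)$. Use the estimate $G=x(e_l-e_y)^\top$, for which $\|G\|_{\mathrm F}^2\le2$.

The conditional mean $v$ of $e_l-e_y$ is a subgradient of $\ell(\cdot,y)$ at $\hat z$, and $\|v\|_1\le2$. Since the loss is $2$-Lipschitz in $\|\cdot\|_\infty$, every $z^\circ$ satisfies
\[
\ell(z,y)-\ell(z^\circ,y)\le\ip v{z-z^\circ}+4\|\hat z-z\|_\infty.
\]
Projected gradient descent guarantees $\frac1T\sum_t\ip{G^t}{U^t-U^\circ}\le R\sqrt{2/T}$ for every $U^\circ$ in the ball. A uniformly chosen iterate thus has expected excess risk at most $R\sqrt{2/T}+\veps/2\le\veps$.

$\boldsymbol{3^o}.$ On $\gamma$-separable data, take $R=\sqrt k\log(200k)/\gamma$ and $\veps=10^{-3}$. As in the proof of Theorem~\ref{th:main}, an $\veps$-accurate solution has expected classification accuracy at least $0.99$. Here $T=O(k\log^2k/\gamma^2)$. Time $O(T^{2-\delta}d^C)$ would therefore imply statement (d), contradicting Corollary~\ref{cor:lower}. \qed

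\end{document}
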